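\documentclass[leqno,11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist{noitemsep,topsep=2pt,leftmargin=*}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Exact Linearisation of Mixed Singular/Continuous Control Problems in Reinsurance:\\ Band Strategies and a Single Coin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

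\noindent\textbf{Abstract}.
We study the linear program over discounted occupation measures for a Cram\'er--Lundberg insurer that controls dividends, capital injections, reinsurance and bankruptcy. Such programs are known to have the right value. We describe the feasible set itself, for any claim law and any non-negative reserve-dependent premium. Once dividends and injections at the same level are cancelled, we compute the dimension of the face through each feasible point, and we show that the point is a mixture of band strategies with feedback reinsurance. We then consider problems with $m$ constraints, in which all criteria are linear, share one discount rate, and do not reward injecting and paying out the same unit. It suffices to use strategies that depart from a band rule at no more than $m$ levels. Whatever $m$ is, these need a single coin tossed at time zero, and no coin from zero capital. The coin cannot be dropped in general: without it, de Finetti's problem with a time-of-ruin constraint can have a duality gap. Under compactness, continuity and growth assumptions, but with no convexity, the mixed problem has an optimal band strategy.

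\section{Preliminaries}
\subsection{Introduction}

We consider an insurer whose reserve is
\begin{equation}\label{X}
X_t=x+\int_0^t p(X_s,u_s)\,ds-\sum_{\tau_i\le t}u_{\tau_i}(C_i)-L_t+I_t .
\end{equation}
The claims $C_i$ arrive at Poisson times $\tau_i$. The continuous control $u$ is a reinsurance treaty, and the singular controls are the dividends $L$ and the capital injections $I$. When a claim makes the reserve negative, the owners choose between a rescue and bankruptcy. With $\sigma$ the time of bankruptcy and $k$ the unit cost of capital, the basic problem is to maximise
\begin{equation}\label{J}
J=\E\int_{[0,\sigma)}e^{-qt}\,(dL_t-k\,dI_t).
\end{equation}

When dividends are the only control, Gerber \cite{Ge} showed that a band strategy is optimal. Band optimality was extended to reinsurance by Azcue and Muler \cite{AM}, to interest on the reserve in \cite{AT}, and to L\'evy models with a penalty in \cite{APP}. Optional injections are treated without reinsurance in \cite{GK}, in \cite{AGLW} for exponential claims, and in \cite{TB} for log-convex tails. Each of these results analyses the value function of one criterion. For a constraint on the time of ruin, Lagrangian duality is proved in \cite{HJ,HJM}, in models where the Lagrangian problem has an explicit solution of barrier type.

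Linear programming offers another route to singular control \cite{Ta,KS1}. Goreac, Li and Xu \cite{GLX} apply it to the full model \eqref{X}. They embed the strategies in a convex set of measures, prove that the value is unchanged, and build a dual algorithm whose output includes a measure. Equality of values does not tell whether this measure describes something the insurer can do. It gives no information once constraints are added. It also leaves open the possibility, raised in \cite{GLX}, that an optimal measure exists while an optimal strategy does not. We address these three questions by describing the convex set.

\medskip
\textbf{Contributions and related results.} The claim law is arbitrary and the premium is any non-negative Borel function. A \emph{round trip} is an equal amount of dividends and injections at the same level. Items 1--3 concern feasible points from which round trips have been removed.
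\begin{enumerate}
\item If the treaty and the bankruptcy decision of a feasible point are non-random away from atoms, the point is exactly the occupation measure of an explicit strategy. This strategy tosses at most one coin, at time zero (Theorem \ref{ThReal}).
\item We give a formula for the dimension of the face through each feasible point (Theorem \ref{ThFace}).
\item We identify the extreme points. They are band strategies, and every feasible point is a mixture of them (Theorem \ref{ThBand}). Thus Gerber's theorem reflects the geometry of the feasible set and does not depend on the criterion.
\item Take $m$ constraints and an objective, all linear in the discounted occupation measure and none rewarding round trips. Then $m$ departures from a band rule and one coin suffice (Theorem \ref{ThCon}). An example shows that the coin can be necessary even for approximate optimality (Proposition \ref{PrGap}).
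\item Under compactness, continuity and growth assumptions, \eqref{J} is maximised by a band strategy with feedback reinsurance (Theorem \ref{ThEx}). This covers the three treaty classes of \cite{GLX}.
\end{enumerate}

The closest general results are due to Kurtz and Stockbridge \cite{KS1,KS2}. They realise feasible points as solutions of relaxed singular martingale problems on some probability space, and obtain strict controls under a convexity condition. Our strategies are functions of the claims and of one coin, and no convexity is used.

For Markov decision processes, extreme occupation measures come from deterministic stationary policies \cite{Bo,PZ}, and on countable state spaces $m$ constraints require $m$ randomisations \cite{FS}. We borrow from that theory the device of deviating at one step. We also use the dimension count of Dubins \cite{Du}, and the decomposition at jump times familiar from \cite{Da}. However, the discrete theory applied at the claim times only attaches an arbitrary path to each post-claim reserve. It produces neither bands nor a single coin. Purification for atomless models \cite{FP} does not apply either, since the initial capital and the barriers are atoms.

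\medskip
\textbf{Organisation of the paper.} Section \ref{S2} describes the model and band strategies. Section \ref{S3} introduces the linear program and states the structural results. Section \ref{S4} deals with constraints and existence. The proofs are gathered in the Appendix.

\subsection{Notations}
\begin{itemize}
\item Measures are finite, positive and Borel unless called signed. We write $\norm{\eta}$ for the total mass, and $\eta^\pm$, $|\eta|$ for the Jordan parts and the variation of a signed measure.
\item For a measure $\eta$ on $\R_+\times U$, $\bar\eta$ is its first marginal and $p\eta$ is the measure $B\mapsto\int_{B\times U}p\,d\eta$. Both are regarded as measures on $\R$.
\item Operations and inequalities on quadruples of measures are componentwise.
\item $C^1_b$ denotes the bounded functions on $\R$ with a bounded continuous derivative.
\item A set is \emph{right-open} if, with each point $y$, it contains some interval $[y,y+\varepsilon)$. \emph{Left-open} is defined symmetrically.
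\end{itemize}

\section{Description of the Problem}\label{S2}
\subsection{Basic Assumptions}

The claims are i.i.d.\ with law $F$ on $\R_+$ and arrive at rate $\lambda>0$. The discount rate is $q>0$, and we put $\beta:=\lambda+q$. The law of the retained claim $u(C_1)$ is $F^u$.

\begin{assumption}\leavevmode

\noindent\textbf{[A]} The treaties form a Polish space $U$, and $(u,c)\mapsto u(c)\in[0,c]$ is Borel. The premium $p:\R_+\times U\to\R_+$ is Borel.

\noindent\textbf{[B]} The space $U$ is compact, $u\mapsto F^u$ is weakly continuous and $p$ is continuous. Moreover $p(y,u)\le p_0+p_1y$ with $p_1<q$, and $k>1$.
\end{assumption}

Assumption [A] is always in force. Assumption [B] is used only in Theorem \ref{ThEx}.

\begin{remark}
The model of \cite{GLX} satisfies both assumptions when $k>1$ and $q$ exceeds the Lipschitz constant $[p]_1$ of that paper. There $p(y,u)=\int p_*(u(c),y)F(dc)$, with $p_*$ continuous and non-decreasing. For proportional treaties take $U=[a_0,1]$. For excess-of-loss treaties take $U=[0,\infty]$, where $\infty$ means no reinsurance.

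For the class of all retention functions, note that the generator depends on $u$ only through $F^u$. Split $F$ into its atoms $c_i$ and its diffuse part $F_d$. Parametrise a treaty by $(u(c_i))_i\in\prod_i[0,c_i]$ and by the image of $F_d$ under $u$. These images form the weakly compact set of measures of mass $\norm{F_d}$ stochastically dominated by $F_d$, and each is realised by the monotone rearrangement. In all three cases, convergence in $U$ implies $F$-a.e.\ convergence of the retention functions. Dominated convergence then gives [B].
\end{remark}

\subsection{The Model and Band Strategies}

An \emph{admissible strategy} from $x\ge0$ consists of the following.
\begin{enumerate}[label=\arabic*)]
\item A predictable $U$-valued process $u$.
\item Adapted non-decreasing c\`adl\`ag processes $L,I$, with $L_{0-}=I_{0-}=0$ and $dL\perp dI$.
\item A stopping time $\sigma$, equal to a claim time or to $\infty$, and an adapted c\`adl\`ag solution $X$ of \eqref{X} up to $\sigma$. We require $X\ge0$ on $[0,\sigma)$. If $\sigma<\infty$, we require $\Delta L_\sigma=\Delta I_\sigma=0$ and $X_\sigma<0$.
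\item The bound $\E\int_{[0,\sigma)}e^{-qt}\big(p(X_t,u_t)\,dt+dL_t+dI_t\big)<\infty$.
\end{enumerate}
The strategy is \emph{non-randomised} if the filtration is that of the claims. It is \emph{randomised} if this filtration is enlarged at time zero by an independent variable. It \emph{uses one coin} if that variable takes two values.

\begin{definition}
A \emph{band rule} consists of a Borel map $u^*:\R_+\to U$ and four Borel sets: a right-open set $\cC\subset\R$, a left-open set $\cB\subset(0,\infty)$ disjoint from $\cC$, a set $W\subset\cC\cap\R_+$ on which $p(y,u^*(y))>0$, and a set $D\subset(-\infty,0)$. The treaty at reserve $y$ is $u^*(y)$. At time zero and after each claim, the action at reserve $z$ is as follows.
\begin{enumerate}
\item If $z\in D$, bankruptcy is declared.
\item If $z\in\cB$, a lump sum brings the reserve to the nearest lower level outside $\cB$.
\item If $z\in\cC\setminus D$, the reserve rises towards the nearest higher level outside $\cC$. Levels in $W$ are crossed by accumulating premiums, and the others by instantaneous injection. Level $y$ is thus reached after time $\int_z^y\one_W(w)/p(w,u^*(w))\,dw$.
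\item Otherwise, or once the move in 2 or 3 is complete, the reserve rests and the premium is paid out until the next claim.
\end{enumerate}
A \emph{band strategy} is an admissible strategy that follows a band rule.
\end{definition}

Without injections, $W=\cC\subset\R_+$ and $D=(-\infty,0)$, which gives rules of the classical form \cite{Ge,AM}. The number of bands may be infinite.

\section{Linear Programming Arguments}\label{S3}
\subsection{Occupation Measures}

As in \cite{GLX}, a lump sum is spread over the levels that it crosses. The \emph{occupation measure} $\gamma=(\gamma_0,\gamma_1,\gamma_2,\gamma_3)$ of a strategy is given by
\begin{align*}
\int f\,d\gamma_0&=\E\big[e^{-q\sigma}f(X_\sigma)\big],\qquad
\int f\,d\gamma_1=\E\int_0^\sigma e^{-qt}f(X_t,u_t)\,dt,\\
\int f\,d\gamma_2&=\E\Big[\int_0^\sigma e^{-qt}f(X_t)\,dL^c_t+\sum_{t<\sigma}e^{-qt}\int_{X_t}^{X_t+\Delta L_t}f(y)\,dy\Big],\\
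\int f\,d\gamma_3&=\E\Big[\int_0^\sigma e^{-qt}f(X_t)\,dI^c_t+\sum_{t<\sigma}e^{-qt}\int_{X_t-\Delta I_t}^{X_t}f(y)\,dy\Big].
\end{align*}
In particular $J=J(\gamma):=\norm{\gamma_2}-k\norm{\gamma_3}$.

A \emph{quadruple} will always consist of measures on $(-\infty,0)$, $\R_+\times U$, $\R$ and $\R$, with $p$ integrable for the second one. The post-claim measure $\Lambda\gamma$ and the generator are
\begin{align*}
\int f\,d(\Lambda\gamma)&=\lambda\iint f(y-c)\,F^u(dc)\,\gamma_1(dy,du),\\
\mathcal L^u\phi(y)&=p(y,u)\phi'(y)+\lambda\int\phi(y-c)\,F^u(dc)-\beta\phi(y).
\end{align*}

\begin{definition}
$\Theta(x)$ is the set of quadruples $\gamma$ such that $\gamma_0\le\Lambda\gamma$ and
\begin{equation}\label{LP}
\int\phi\,d\gamma_0=\phi(x)+\int\mathcal L^u\phi\,d\gamma_1+\int\phi'\,d(\gamma_3-\gamma_2),\qquad\phi\in C^1_b .
\end{equation}
The \emph{landing measure} and the \emph{flux} of $\gamma$ are
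\[
\nu:=\delta_x+\Lambda\gamma,\qquad R(y):=(\nu-\gamma_0-\beta\bar\gamma_1)\big((-\infty,y]\big).
\]
\end{definition}

\begin{remark}
This is an infinite-horizon version of the constraint set of \cite{GLX}. We keep only the discounted marginals that enter \eqref{LP}, and we drop the a priori mass bounds. We let $\gamma_3$ charge negative levels, since a rescue crosses them. We add the inequality $\gamma_0\le\Lambda\gamma$, which says that bankruptcy happens where a claim lands.
\end{remark}

\begin{proposition}\label{PrFlux}
The occupation measure of every admissible strategy, randomised or not, belongs to $\Theta(x)$. Moreover, \eqref{LP} is equivalent to
\begin{equation}\label{flux}
q\norm{\gamma_1}+\norm{\gamma_0}=1,\qquad R(y)\,dy=p\gamma_1+\gamma_3-\gamma_2 .
\end{equation}
\end{proposition}

Thus $R$ is the net upward flow between claims. It is c\`adl\`ag, vanishes at $\pm\infty$, and is non-negative on $(-\infty,0)$.

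A \emph{round trip} is a quadruple $(0,0,\eta,\eta)$. We call $\gamma$ \emph{reduced} if $\gamma_2\perp\gamma_3$. Subtracting the round trip with $\eta=\gamma_2\wedge\gamma_3$ turns any point of $\Theta(x)$ into a reduced one. For a reduced point,
\begin{equation}\label{jordan}
\gamma_2=(R\,dy-p\gamma_1)^-,\qquad \gamma_3=(R\,dy-p\gamma_1)^+\le R^+dy .
\end{equation}

\subsection{From Measures to Strategies}

Write $\gamma_1=\bar\gamma_1(dy)\,Q(y,du)$, and consider the following condition.
\begin{enumerate}
\item[(S)] There are a Borel map $u^*$ and a Borel set $D\subset(-\infty,0)$ such that $Q(y,\cdot)=\delta_{u^*(y)}$ for $\bar\gamma_1$-a.e.\ $y$ outside the atoms of $\bar\gamma_1$, and $\gamma_0=\one_D\nu$ outside the atoms of $\nu$.
\end{enumerate}

\begin{theorem}\label{ThReal}
Every reduced $\gamma\in\Theta(x)$ satisfying \textup{(S)} is the occupation measure of an admissible strategy that uses at most one coin. The strategy is non-randomised unless $R(x-)<0<R(x)$. In particular, it is non-randomised when $x=0$.
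\end{theorem}

No closure or approximation is involved. In de Finetti's problem there is one treaty and no rescue, so (S) always holds. One coin then realises the whole infinite-dimensional feasible set.

\subsection{Faces and Extreme Points}

Let $\cT(\gamma)$ be the linear space of signed quadruples $d$ such that $\gamma\pm\varepsilon d\in\Theta(x)$ for some $\varepsilon>0$. Its dimension, denoted by $\dim\gamma$, is that of the smallest face containing $\gamma$. Extreme points are those with $\dim\gamma=0$.

For reduced $\gamma$, define the open sets
\[
O^\pm:=\{y:\ \pm R(y)>0,\ \pm R(y-)>0\},\qquad O:=O^+\cup O^- .
\]
We need two more conditions. In the first, $u^*$ is the map from (S).
\begin{enumerate}
\item[(W)] On $O$, the diffuse part of $\bar\gamma_1$ equals $\one_W(y)R(y)/p(y,u^*(y))\,dy$, for a Borel set $W\subset O^+\cap\R_+$ on which $p(y,u^*(y))>0$.
\item[(P)] There is no non-empty open interval on which $R=0$ and $\gamma_2\ge\varepsilon\,dy$ for some $\varepsilon>0$.
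\end{enumerate}
Let $n(y)$ be the number of \emph{options} that $\gamma$ uses at level $y$:
\[
n(y):=\begin{cases}
\one_{R(y)>0}+\one_{R(y-)<0}+\operatorname{card}\operatorname{supp}\gamma_1(\{y\}\times\cdot\,),&y\ge0,\\
\one_{\gamma_0\{y\}>0}+\one_{\gamma_0\{y\}<\nu\{y\}},&y<0 .
\end{cases}
\]
At $y\ge0$ the options are to rise, to fall, or to rest under a given treaty. At $y<0$ they are bankruptcy and rescue. Put $N(\gamma):=\sum_y(n(y)-1)^+$.

\begin{theorem}\label{ThFace}
Let $\gamma\in\Theta(x)$ be reduced. If \textup{(S)}, \textup{(W)} and \textup{(P)} hold, then $\dim\gamma=N(\gamma)$. Otherwise $\dim\gamma=\infty$.
\end{theorem}

\begin{theorem}\label{ThBand}\leavevmode
\begin{enumerate}
\item The extreme points of $\Theta(x)$ are exactly those occupation measures of band strategies that satisfy \textup{(P)}.
\item For every $\gamma\in\Theta(x)$ there are a probability $\mathbf P$ on the extreme points and a round trip $\gamma^\circ$ such that $\gamma=\int\gamma'\,\mathbf P(d\gamma')+\gamma^\circ$ setwise. If $\gamma$ is reduced, then $\gamma^\circ=0$.
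\end{enumerate}
\end{theorem}

\begin{remark}
On an interval where $R=0$, a band strategy has $\gamma_2=p\gamma_1$, and this measure is carried by the resting levels. Hence (P) holds whenever the resting levels form a Lebesgue-null set. From $x=0$, a band strategy pays dividends only at the first non-negative level outside $\cC$. So from zero capital every reduced point is a mixture of \emph{barrier} strategies, the barrier $+\infty$ being allowed.
\end{remark}

\section{Constrained Problems and Existence}\label{S4}
\subsection{One Coin Suffices}

A \emph{criterion} is a map $c(\gamma)=\sum_{i=0}^3\int f_i\,d\gamma_i$, where the $f_i$ are Borel and $f_2+f_3\le0$. The inequality says that round trips are not rewarded. Examples are $J$ for $k\ge1$, the ruin term $-\E e^{-q\sigma}$, and the injection term $-\norm{\gamma_3}$. Penalties on the deficit and running rewards depending on the reserve and the treaty are also criteria.

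\begin{theorem}\label{ThCon}
Let $c_0,\dots,c_m$ be criteria whose integrands are integrable for some $\gamma\in\Theta(x)$. There is a reduced $\gamma^*\in\Theta(x)$ satisfying \textup{(S)}, \textup{(W)} and \textup{(P)}, with
\[
N(\gamma^*)\le m,\qquad c_j(\gamma^*)\ge c_j(\gamma),\quad j=0,\dots,m.
\]
It is the occupation measure of a strategy that uses at most one coin, and no coin if $x=0$. For $m=0$ it is the occupation measure of a band strategy.
\end{theorem}

The strategy constructed in the proof behaves as a band strategy except at no more than $m$ levels. At such a level it may pause for a fixed time, change treaty while resting, or choose between two actions. After time zero, that choice is made by comparing the claim time with a threshold.

Consider maximising $c_0$ subject to lower bounds on $c_1,\dots,c_m$. By Theorem \ref{ThCon}, the value is the same over $\Theta(x)$, over randomised strategies and over one-coin strategies. If one of these suprema is attained, all are.

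\begin{theorem}\label{ThEx}
Assume \textup{[B]}, and let $x\ge0$.
\begin{enumerate}
\item The maximum of $J$ over $\Theta(x)$, and hence over all admissible strategies, is attained by a band strategy.
\item Add one or both of the constraints $\E e^{-q\sigma}\le K$ and $\E\int_{[0,\sigma)} e^{-qt}dI_t\le K'$. If the problem is feasible, it has an optimal strategy that uses at most one coin, and no coin if $x=0$. Its occupation measure has $N$ at most the number of constraints.
\end{enumerate}
\end{theorem}

\subsection{The Coin Can Be Necessary}

\begin{proposition}\label{PrGap}
Take $p\equiv1$, $\lambda=q=1$ and claims equal to $1$, with no reinsurance and no injections. There are $x\in(\frac12,1)$ and $K\in(0,\frac12)$ with the following properties. Under the constraint $\E e^{-\sigma}\le K$, the maximum of $J$ is attained with a fair coin and equals the Lagrangian dual value. Feasible non-randomised strategies exist, but their supremum is strictly smaller.
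\end{proposition}

Thus the strong duality of \cite{HJ,HJM} does not extend to all claim laws for non-randomised strategies.

\section*{Conclusions}

Up to round trips, the linear program contains only mixtures of band strategies, and its finite-dimensional faces count the free choices. The flux converts any reduced point satisfying (S) into a strategy. The proofs rely on a one-dimensional reserve without diffusion, a non-negative premium and a single discount rate. In particular, they do not cover an undiscounted ruin probability combined with discounted dividends, nor the time coordinates of the measures in \cite{GLX}.

\section{Appendix}
\subsection{Proof of Proposition \ref{PrFlux}}

Apply the change-of-variables formula to $e^{-qt}\phi(X_t)$ on $[0,\sigma]$, as in \cite{GLX}. A jump caused by $L$ or $I$ contributes the integral of $\phi'$ over the levels crossed. The compensation formula turns the claim jumps into the non-local term, and \eqref{LP} follows. The same formula shows that $\Lambda\gamma$ is the discounted law of the reserve just after a claim and before any action, summed over the claims up to $\sigma$. Hence $\gamma_0\le\Lambda\gamma$.

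Equation \eqref{LP} reads $\int\phi\,dR+\int\phi'\,d(p\gamma_1+\gamma_3-\gamma_2)=0$. The choice $\phi=1$ gives the first identity in \eqref{flux}, that is, $R(\infty)=0$. For $\phi'$ of compact support we then have $\int\phi\,dR=-\int\phi'R\,dy$, which gives the second. Conversely, \eqref{flux} makes $R$ integrable, so the integration by parts holds for every $\phi\in C_b^1$. \qed

\subsection{Flows Between Two Claims}

Let $\nu$ be any measure on $\R$. For a quadruple $a$, put $R(y)=(\nu-a_0-\beta\bar a_1)((-\infty,y])$. Let $\cA(\nu)$ be the convex set of \emph{flows from $\nu$}, that is, of quadruples with $a_0\le\nu$ and
\begin{equation}\label{flow}
R(\infty)=0,\qquad R\,dy=pa_1+a_3-a_2 .
\end{equation}
Then $\gamma\in\Theta(x)$ if and only if $\gamma\in\cA(\delta_x+\Lambda\gamma)$. The equations \eqref{flow} are linear in $(\nu,a)$, and we call their signed solutions \emph{signed flows}. A reduced flow satisfies \eqref{jordan}, so it is determined by $\nu$, $a_0$ and $a_1$.

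Fix a reduced $a\in\cA(\nu)$, with sets $O^\pm$ and treaty kernel $Q$. Put $\tilde\nu=\nu-a_0$ and $\rho=\beta\bar a_1$, so that $dR=\tilde\nu-\rho$. We split $a$ into flows from single points, by letting all the mass that passes a level stop there in the same proportion. The underlying coupling of $\tilde\nu$ and $\rho$ is of the type studied by Kellerer \cite{Ke}.

The mass that visits level $y$ is
\begin{equation}\label{M}
M(y):=\tilde\nu\{y\}+R(y-)^++R(y)^-=\rho\{y\}+R(y)^++R(y-)^- .
\end{equation}
On $O$, define the hazard measure $H:=\rho/M$, with diffuse part $H^c$. It is locally finite and its atoms are smaller than $1$.

If $R(z)>0$, let $b(z):=\inf\{y>z:y\notin O^+\}>z$. For $z\le y<b(z)$, the function $M$ is bounded away from zero on $(z,y]$, and we set
\[
S(z,y):=e^{-H^c((z,y])}\prod_{z<w\le y}(1-H\{w\})>0 .
\]
Let $h_z(y):=\one_{(z,b(z)]}(y)\,S(z,y-)/M(y)$, with $h_z=0$ where $M=0$. The \emph{rising flow} from $z$ is
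\[
e^\uparrow_z:=h_z\cdot(0,a_1,a_2,a_3).
\]
If $R(z-)<0$, the \emph{falling flow} $e_z^\downarrow$ is defined by the mirror construction on $O^-$. The \emph{bankruptcy} and \emph{resting} flows are
\[
e^\dagger_z:=(\delta_z,0,0,0),\qquad
e^0_z:=\tfrac1\beta\Big(0,\ \delta_z\otimes Q(z,\cdot),\ \delta_z\int p(z,u)Q(z,du),\ 0\Big).
\]
With $\theta=da_0/d\nu$, the \emph{canonical kernel} of $a$ is
\begin{equation}\label{kernel}
a_z:=\theta(z)e^\dagger_z+(1-\theta(z))\,
\frac{R(z)^+e^\uparrow_z+R(z-)^-e^\downarrow_z+\rho\{z\}e^0_z}{M(z)} .
\end{equation}
The fraction is read as $e^0_z$ when $M(z)=0$. The kernel is Borel, since $O$ has countably many components.

\begin{lemma}\label{LDis}\leavevmode
\begin{enumerate}
\item If $R(z)>0$, then $e^\uparrow_z\in\cA(\delta_z)$, its flux is $r_z=\one_{[z,b(z))}S(z,\cdot)$, and $R(z)e_z^\uparrow\le a$. The mirror statements hold for $e^\downarrow_z$.
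\item We have $a_z\in\cA(\delta_z)$ for $\nu$-a.e.\ $z$, and $\int a_z\,\nu(dz)=a$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Write $b=b(z)$ and $S=S(z,\cdot)$. On $(z,b)$ we have $dS=-S_-H$ and $d(1/S)=H/S$. By \eqref{M},
\[
S\,d(R/S)=\tilde\nu-(M-R_-)H=(1-H\{\cdot\})\tilde\nu=(R/M)\tilde\nu .
\]
Hence, for $z\le y<b$,
\begin{equation}\label{VC}
R(y)=R(z)S(z,y)+\int_{(z,y]}\frac{R(w)}{M(w)}S(w,y)\,\tilde\nu(dw).
\end{equation}
It follows that $R(z)S(z,y-)\le R(y-)\le M(y)$ on $(z,b]$. So $R(z)h_z\le1$.

On $(z,b)$ we have $h_z\rho=-dS$. If $S(z,b-)>0$, then \eqref{VC} gives $b<\infty$ and $R(b-)>0$. In that case $R(b)\le0$, so $M(b)=\rho\{b\}$ and $h_z\rho$ has mass $S(z,b-)$ at $b$. In all cases, $h_z\rho$ is a probability and the flux of $e_z^\uparrow$ is $r_z$. Outside a countable set that does not depend on $z$, we have $h_zR=r_z$. Multiplying the second identity in \eqref{flow} by $h_z$ therefore gives $e^\uparrow_z\in\cA(\delta_z)$.

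2. We claim that, for every $y$,
\begin{equation}\label{sum}
\int_{\{R>0\}}\frac{R(z)}{M(z)}\,r_z(y)\,\tilde\nu(dz)=R(y)^+ .
\end{equation}
If $R(y)\le0$, then $b(z)\le y$ for all $z<y$, and both sides vanish.

If $R(y)>0$, let $\alpha=\sup\{w\le y:w\notin O^+\}$. Points $z<\alpha$ contribute nothing. Suppose first that $\alpha$ is finite and $R(\alpha)>0$. Then $R(\alpha-)\le0$, so $M(\alpha)=\tilde\nu\{\alpha\}$, and \eqref{sum} is \eqref{VC} with $z=\alpha$. Otherwise $R(z)\to0$ as $z\downarrow\alpha$, and \eqref{sum} is the limit of \eqref{VC}.

By \eqref{sum} and its mirror image, $a':=\int a_z\,\nu(dz)$ has flux $R$. Clearly $a'_0=a_0$, so $\bar a_1'=\bar a_1$. In particular, the points $z$ at which \eqref{kernel} prescribes resting at a negative level, or with an infinite mean premium, are negligible. Every piece has treaty kernel $Q$, so $a_1'=a_1$. Since $a_3\le R^+dy$, only rising flows inject, and \eqref{sum} with $h_z=r_z/R$ gives $a_3'=a_3$. Finally, \eqref{flow} gives $a_2'=a_2$.
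\end{proof}

Now let $\gamma\in\Theta(x)$ have landing measure $\nu$. Let $(a_z)$ be \emph{any} Borel kernel with $a_z\in\cA(\delta_z)$ for $\nu$-a.e.\ $z$ and $\int a_z\,\nu(dz)=\gamma$. Write
\[
\ba\eta:=\int a_z\,\eta(dz),\qquad \mathbf K:=\Lambda\ba,\qquad \nu_n:=\mathbf K^n\delta_x .
\]

\begin{lemma}\label{LRen}
The measure $\nu$ is the only solution $\eta\ll\nu$ of $\eta=\delta_x+\mathbf K\eta$. Moreover $\nu=\sum_n\nu_n$ and $\gamma=\sum_n\ba\nu_n$.
\end{lemma}

\begin{proof}
We have $\mathbf K\nu=\nu-\delta_x\le\nu$, so $\mathbf K$ acts on the signed measures $\eta\ll\nu$. The second component of a flow from $\delta_z$ has mass at most $1/\beta$. Hence $\mathbf K$ has norm at most $\lambda/\beta<1$ in total variation.
\end{proof}

\subsection{Proof of Theorem \ref{ThReal}}

Choose $Q(y,\cdot)=\delta_{u^*(y)}$ at every $y$ that is not an atom of $\bar\gamma_1$. Let $(a_z)$ be the canonical kernel of $\gamma\in\cA(\nu)$.

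\emph{Step 1: a one-sided flow is a deterministic path.} Call $a\in\cA(\delta_z)$ \emph{one-sided} if it is reduced, $a_0=0$, its treaty kernel is $Q$, and $\bar a_1$ is carried by $[z,\infty)$ or by $(-\infty,z]$. Let $\xi$ be the right-continuous monotone path, moving away from $\xi_{0-}=z$, whose law under $\beta e^{-\beta t}dt$ is $\beta\bar a_1$. In the rising case, $\xi_t$ is the quantile of order $1-e^{-\beta t}$.

Use the treaty $u_t=u^*(\xi_t)$, except during the time spent at an atom $y$ of $\bar\gamma_1$. On that time interval, take a Borel function $t\mapsto u_t$ whose law under the normalised weight $e^{-\beta t}dt$ is $Q(y,\cdot)$. Let $I-L$ be the Jordan decomposition of $\xi-z-\int_0^\cdot p(\xi_s,u_s)\,ds$.

The occupation measure $a'$ of this path, discounted at rate $\beta$, has $a_1'=a_1$. It is a flow from $\delta_z$ by the chain rule. We check that it is reduced, which gives $a'=a$.

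If $\xi$ is non-increasing, then $I=0$ because $p\ge0$. If $\xi$ is non-decreasing, then $L$ is continuous and $dI\le d\xi$. Take a Borel set $E$ of times that carries $dI^c$ and is $dL$-null. Remove from $E$ the countably many non-degenerate intervals on which $\xi$ is constant; they are $dI^c$-null. Each value in $\xi(E)$ is then taken only once. So $a_3'$ is carried by $\xi(E)$ together with the open jump intervals of $\xi$, and $a_2'$ charges neither set.

\emph{Step 2: at most two branches.} For $z<0$, $a_z$ is a convex combination of $e_z^\dagger$ and the one-sided flow $e_z^\uparrow$. By (S), for $\nu$-a.e.\ such $z$ both weights are positive only if $z$ is an atom of $\nu$.

For $z\ge0$, $a_z$ is one-sided unless $R(z-)<0<R(z)$. In that case $z$ is again an atom of $\nu$, and $a_z$ is a convex combination of two one-sided flows. All these flows are reduced, since they are dominated by a multiple of $\gamma$ or have no injection. The paths of Step 1 depend measurably on $z$, being built from quantile functions.

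\emph{Step 3: choosing the branch.} Let $\tau_0=0$, and let $Y_n$ be the reserve at $\tau_n$ before any action. Suppose the strategy has been defined before $\tau_n$ in such a way that
\[
\E\big[e^{-q\tau_n};\ \tau_n\le\sigma,\ Y_n\in\cdot\,\big]=\nu_n .
\]
For $n=0$, toss a coin with the required weights if $a_x$ has two branches.

For $n\ge1$, let $z$ be one of the countably many points with two branches. Since $\tau_n$ has a density, the function
\[
t\mapsto\E\big[e^{-q\tau_n};\ \tau_n\le\sigma\wedge t,\ Y_n=z\big]
\]
increases continuously from $0$ to $\nu_n\{z\}$. Hence there is $t_{n,z}\in[0,\infty]$ such that taking the first branch exactly when $\tau_n\le t_{n,z}$ gives it the required share of $\nu_n\{z\}$.

Follow the chosen branch until the next claim. The waiting time is exponential with rate $\lambda$ and independent of the past. So the period $[\tau_n,\tau_{n+1})$ contributes $\ba\nu_n$ to the occupation measure, and the induction hypothesis holds at $n+1$. By Lemma \ref{LRen} the total is $\gamma$, which also proves admissibility. Finally $R(0-)\ge0$, so no coin is needed when $x=0$. \qed

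\subsection{Proof of Theorem \ref{ThFace}}

Let $\gamma$ be reduced, with landing measure $\nu$. Let $\cT_\nu$ be the space of signed quadruples $d$ with $\gamma\pm\varepsilon d\in\cA(\nu)$ for some $\varepsilon>0$. These are the signed flows from the zero measure such that, for some constant $C$,
\[
|d|\le C\gamma,\qquad |d_0|\le C(\nu-\gamma_0).
\]

\begin{lemma}\label{LDim}
$\dim\cT_\nu\le\dim\gamma$.
\end{lemma}

\begin{proof}
We may assume $\dim\gamma<\infty$. Take $l$ independent elements of $\cT_\nu$. Adding and subtracting small multiples of them gives $a^1,\dots,a^{2l}\in\cA(\nu)$ with average $\gamma$. These flows are reduced, since $a^i\le2\gamma$. Let $(a^i_z)$ be their canonical kernels. Define $\ba$, $\mathbf K$ and $\nu_n$ from the average kernel $a_z=\frac1{2l}\sum_ia_z^i$.

The series $\mathbf G\eta:=\sum_j\ba\mathbf K^j\eta$ converges whenever $|\eta|\le C\nu_n$ for some $n$. Using $a^i$ in period $n$ only, we obtain
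\[
\gamma^{i,n}:=\sum_{j<n}\ba\nu_j+\ba^i\nu_n+\mathbf G\Lambda\ba^i\nu_n .
\]
This is a sum of flows whose initial measures add up to $\delta_x+\Lambda\gamma^{i,n}$. So $\gamma^{i,n}\in\Theta(x)$. The average over $i$ is $\gamma$, and therefore $\gamma^{i,n}-\gamma\in\cT(\gamma)$.

Put $d^{i,n}=(\ba^i-\ba)\nu_n$. Then $\gamma^{i,n}-\gamma=d^{i,n}+\mathbf G\Lambda d^{i,n}$. The linear map $d\mapsto d-\ba\Lambda d$ is defined on $\cT(\gamma)$, where $|\Lambda d|\le C\nu$, and it sends $\gamma^{i,n}-\gamma$ to $d^{i,n}$. Its range is finite-dimensional, hence closed in total variation. The range therefore contains $\sum_nd^{i,n}=a^i-\gamma$ for each $i$. So $l\le\dim\gamma$.
\end{proof}

From now on, the elementary flows are those of $\gamma\in\cA(\nu)$.

\emph{Step 1: finite dimension implies} (S), (W) \emph{and} (P). Assume $\dim\cT_\nu<\infty$.

(a) \emph{Levels in $O$.} Let $E$ be a compact interval in $O^+$; the case of $O^-$ is symmetric. Let $d=(0,d_1,d_2,d_3)$ be carried by levels in $E$, with
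\begin{equation}\label{zero}
|d|\le C\gamma,\qquad pd_1+d_3-d_2=0 .
\end{equation}
Then $d$ is a signed flow from $\eta:=\beta\bar d_1$, with zero flux. Since $\inf_ER>0$, Lemma \ref{LDis} gives
\[
\hat d:=d-\int e_z^\uparrow\,\eta(dz)\in\cT_\nu .
\]
Fix $y_0<\min E$ in the same component of $O^+$. For $y>y_0$ in that component, the flux of $\hat d$ is $-S(y_0,y)\int_{z\le y}S(y_0,z)^{-1}\eta(dz)$. So $\hat d=0$ forces $\eta=0$, and then $d=0$. Thus $d\mapsto\hat d$ is injective.

Property \eqref{zero} is preserved under multiplication by bounded functions of the level. A non-zero $d$ charging no single level would therefore make $\cT_\nu$ infinite-dimensional. So no such $d$ exists.

Let $\gamma^c$ be the restriction of $\gamma$ to the levels in $O$ that are not atoms of $\bar\gamma_1$. By \eqref{jordan}, $\gamma_2^c$ and $\gamma_3^c$ are diffuse. Taking $d_1=\one_E\one_{p=0}\gamma_1^c$ and $d_2=d_3=0$ shows that $p>0$ holds $\gamma_1^c$-a.e. Next, for each Borel $B\subset U$, the four measures
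\[
p(\one_B\gamma^c_1),\qquad p(\one_{U\setminus B}\gamma^c_1),\qquad\gamma_2^c,\qquad\gamma_3^c
\]
are mutually singular. Indeed, a common part of two of them, taken with suitable signs and restricted to some $E$, would give a non-zero $d$ satisfying \eqref{zero}.

Letting $B$ run through a countable base of $U$, we find that $Q(y,\cdot)$ is a Dirac mass $\bar\gamma_1^c$-a.e. Also $p\gamma_1^c+\gamma_3^c-\gamma_2^c=R\,dy$ on $O$, with mutually singular terms. Hence $p\gamma^c_1=\one_WR\,dy$ for some $W\subset O^+$, which is (W).

(b) \emph{Treaties outside $O$.} There $R=0$ except at countably many points, so $\gamma_2=p\gamma_1$. For bounded $f$ vanishing on $O$, put $d_1=f(y)(\one_B(u)-Q(y,B))\gamma_1$. Since $\bar d_1=0$, we have $(0,d_1,pd_1,0)\in\cT_\nu$. Finite dimension forces $Q(y,B)\in\{0,1\}$ for a.e.\ non-atomic $y\notin O$.

(c) \emph{Bankruptcy.} Let $\eta$ be the diffuse part of $\gamma_0\wedge(\nu-\gamma_0)$. On $(-\infty,0)$, $R$ is the distribution function of $\nu-\gamma_0$, so $R>0$ holds $\eta$-a.e. For bounded $f$ carried by $\{R\ge\varepsilon\}$,
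\[
\int f(z)\,(e^\dagger_z-e_z^\uparrow)\,\eta(dz)\in\cT_\nu ,
\]
and its first component is $f\eta$. Hence $\eta=0$. With (a) and (b), this proves (S).

(d) \emph{Condition} (P). Suppose $R=0$ and $\gamma_2=p\gamma_1\ge\varepsilon\,dy$ on a bounded open interval. For bounded $f$ carried by this interval with $\int f\,d\bar\gamma_1=0$, put $r(y)=-\beta\int_{(-\infty,y]}f\,d\bar\gamma_1$. Then $r$ is bounded and vanishes outside the interval, so $(0,f\gamma_1,f\gamma_2-r\,dy,0)\in\cT_\nu$. These elements span an infinite-dimensional space, a contradiction.

\emph{Step 2: $\dim\cT_\nu\ge N(\gamma)$.} Take finitely many levels $y$ with $n(y)\ge2$. At each such level with $\bar\gamma_1\{y\}>0$, partition $U$ into finitely many sets $B$ with $Q(y,B)>0$, and regard them as the resting options. For a signed flow $a$ from $\eta$, with flux $r$, define the masses of the options at $y$ by
\begin{gather*}
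\text{rise: } r(y),\qquad\text{fall: } -r(y-),\qquad\text{rest in $B$: }\beta a_1(\{y\}\times B),\\
\text{bankruptcy: }a_0\{y\},\qquad\text{rescue: }\eta\{y\}-a_0\{y\}.
\end{gather*}
Let $w_y(a)$ be the vector of these masses, restricted to the options that $\gamma$ uses at $y$. Its entries are positive for $a=\gamma$. Let $\Phi_y(a)$ be the class of $w_y(a)$ modulo the line $\R\,w_y(\gamma)$.

Each option $o$ at $y$ has an elementary flow $e_{y,o}$ from $\delta_y$, dominated by a multiple of $\gamma$. For a rescue this flow is $e_y^\uparrow$. For resting in $B$ it is $e^0_y$ with $Q(y,\cdot)$ conditioned on $B$. The vector $w_y(e_{y,o})$ is the unit vector of $o$.

At another selected level $y'$ we have $\Phi_{y'}(e_{y,o})=0$. Indeed, for a rising flow and $y'\ge0$, the definitions give $w_{y'}(e^\uparrow_y)=h_y(y')w_{y'}(\gamma)$. Falling flows are symmetric, and in the remaining cases $w_{y'}$ vanishes.

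Fix one option $o_y$ at each level. The differences $e_{y,o}-e_{y,o_y}$, $o\ne o_y$, belong to $\cT_\nu$, and their images under $(\Phi_y)_y$ are independent. Taking the supremum over the levels and the partitions proves the step. By Lemma \ref{LDim}, Steps 1 and 2 give the lower bounds in the theorem.

\emph{Step 3: the upper bound.} Assume (S), (W), (P) and $N(\gamma)<\infty$. Define $\Phi=(\Phi_y)_y$ using all levels with $n(y)\ge2$ and all their options. Its range has dimension at most $N(\gamma)$. It suffices to show that $d\in\cT(\gamma)$ and $\Phi(d)=0$ imply $d=0$.

Such a $d$ is a signed flow from $\Lambda d$. Call its flux $r$. We have $|d|\le C\gamma$ and $|\Lambda d-d_0|\le C(\nu-\gamma_0)$. By (W) and \eqref{jordan}, the Lebesgue density of $p\gamma_1+\gamma_2+\gamma_3$ equals $|R|$ on $O$. Outside $O$ it is twice the density of $\gamma_2$. In particular $|r|\le C|R|$ a.e.\ on $O$.

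Suppose $r(y)\ne0$ at a point $y\notin O$ where $r$ and $R$ are continuous. Then $R(y)=0$, so $|r|\ge\varepsilon>C|R|$ on a neighbourhood of $y$. This neighbourhood cannot meet the open set $O$. On it we get $R=0$ and $\gamma_2\ge(\varepsilon/2C)\,dy$, contradicting (P). Therefore $|r|\le C|R|$ a.e., and then everywhere by right-continuity.

For small $\varepsilon$, put $\gamma'=\gamma+\varepsilon d$. The quantities $\gamma'$, $\nu'$, $\nu'-\gamma_0'$ and $R'$ lie between one half and twice those of $\gamma$. So $\gamma'$ is reduced and has the same sets $O^\pm$ and the same options at every level. It satisfies (S) and (W) with the same $u^*$, $D$ and $W$. Since $\Phi(d)=0$, it also uses the options in the same proportions.

These data determine the hazard measure. Its atoms are the resting proportions, and
\begin{equation}\label{hazard}
H^c(dy)=\beta\,\one_W(y)/p(y,u^*(y))\,dy .
\end{equation}
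Hence $\gamma$ and $\gamma'$ have the same canonical kernel $\nu$-a.e. Lemma \ref{LRen} gives $\nu'=\nu$, and so $\gamma'=\gamma$. \qed

\subsection{Proofs of Theorems \ref{ThBand} and \ref{ThCon}}

\begin{proof}[Proof of Theorem \ref{ThBand}, assertion 1]
An extreme point is reduced, since its round trip can be added or subtracted. By Theorem \ref{ThFace}, it remains to show that the occupation measures of band strategies are the reduced points satisfying (S), (W) and $N=0$.

Take a band strategy. Then $\gamma_3$ is carried by $\cC$ and $\gamma_2$ by its complement, and (S) holds. The flux is the sum of the fluxes of the successive periods. So $\{R>0\}\subset\cC$ and $\{R_-<0\}\subset\cB$. The measure $\bar\gamma_1$ vanishes on $\cB$, and equals $\one_WR/p(\cdot,u^*)\,dy$ on $\cC$. This gives (W) and $n\le1$.

Conversely, assume these conditions, and put $\cC=\{R>0\}$ and $\cB=\{R_-<0\}$. These sets are right-open and left-open respectively, and $\cB\subset(0,\infty)$. Because $n\le1$, they are disjoint and contain no atom of $\bar\gamma_1$. For the same reason, $u^*$ and $D$ extend to the atoms. We check that the strategy of Theorem \ref{ThReal} follows this rule.

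For $z\in\cC\setminus D$ the flow is $e_z^\uparrow$. By \eqref{hazard}, its path reaches $y<b(z)$ at time $\int_z^y\one_W/p(\cdot,u^*)$. Either it never reaches $b(z)$, or $S(z,b(z)-)>0$. In the latter case $b(z)\notin\cC$, and the path rests there.

For $z\in\cB$ the hazard on $O^-$ is zero. So the path jumps to the left end $\alpha$ of the adjacent component of $O^-$ and rests. The mirror form of \eqref{VC} gives $R(\alpha)<0$, whence $R(\alpha-)\ge0$ and $\alpha\notin\cB$. At all other $z\ge0$ the path rests at once.
\end{proof}

We now use the integral representation theorem of von Weizs\"acker and Winkler \cite{WW}, in the following form.

\smallskip\noindent
\emph{Let $g_1,g_2,\dots$ be Borel functions on a Polish space. Let $\mathcal H$ be the set of probabilities under which every $g_n$ is integrable with integral zero. Then each element of $\mathcal H$ is the setwise barycentre of a probability on the extreme points of $\mathcal H$, equipped with the $\sigma$-field generated by the evaluations.}

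\begin{proof}[Proof of Theorem \ref{ThBand}, assertion 2]
Consider the cone of pairs $(t,\gamma')$, with $t\ge0$, such that $\gamma_0'\le\Lambda\gamma'$ and \eqref{LP} holds with $t\phi(x)$ in place of $\phi(x)$. Encode such a pair as a single measure on a disjoint union of six Polish spaces:
\[
\big(t,\ \gamma'_0,\ (1+p)\gamma'_1,\ \gamma'_2,\ \gamma'_3,\ s\big),\qquad
s=\one_{(-\infty,0)}\Lambda\gamma'-\gamma'_0 .
\]
Here $(1+p)\gamma_1'$ is taken on $\R_+\times U$. The cone is defined by countably many equations: \eqref{LP} for a countable family of test functions, and the formula for $s$ on rational intervals. Let $\mathcal H$ consist of its elements of mass one.

An extreme point of $\mathcal H$ with $t>0$ yields an extreme point $\gamma'/t$ of $\Theta(x)$. If $t=0$, the choice $\phi=1$ gives $\gamma_0'=\gamma_1'=0$, and then $\gamma'$ is a round trip. Represent the normalisation of $(1,\gamma)$ by extreme points, and undo the normalisation. This gives a measure $\mathbf Q$ with
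\begin{equation}\label{bary}
\int t\,d\mathbf Q=1,\qquad\int\gamma'\,d\mathbf Q=\gamma .
\end{equation}
Let $\mathbf P$ be the image of $t\,\mathbf Q$ under $(t,\gamma')\mapsto\gamma'/t$, and let $\gamma^\circ=\int_{t=0}\gamma'\,d\mathbf Q$. Since $\gamma^\circ\le\gamma$, it vanishes when $\gamma$ is reduced.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThCon}]
Repeat the construction with the additional equations $c_j(\gamma')=t\,c_j(\gamma)$, $1\le j\le m$. By \eqref{bary}, the integrand of $c_0$ is integrable for $\mathbf Q$-a.e.\ $\gamma'$, and
\[
\int\big(c_0(\gamma')-t\,c_0(\gamma)\big)\,d\mathbf Q=0 .
\]
The integrand is non-positive where $t=0$, and $\mathbf Q(t>0)>0$. So it is non-negative at some extreme point with $t>0$. We obtain an extreme point $\gamma''$ of the set
\[
\{\gamma'\in\Theta(x):\ c_j(\gamma')=c_j(\gamma),\ 1\le j\le m\}
\]
with $c_0(\gamma'')\ge c_0(\gamma)$.

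The map $(c_1,\dots,c_m)$ is defined on $\cT(\gamma'')$, since $|d|\le C\gamma''$ there. It is injective by extremality. Hence $\dim\gamma''\le m$.

Let $\gamma^*$ be $\gamma''$ minus its round trip. No criterion decreases, and $\cT(\gamma^*)\subset\cT(\gamma'')$. Theorem \ref{ThFace} gives (S), (W), (P) and $N(\gamma^*)\le m$. Theorems \ref{ThReal} and \ref{ThBand} provide the strategy.
\end{proof}

\subsection{Proof of Theorem \ref{ThEx}}

By Theorem \ref{ThCon}, it suffices to show that $J$ attains its maximum on $\Theta(x)$, subject to whichever of the constraints $\norm{\gamma_0}\le K$ and $\norm{\gamma_3}\le K'$ are imposed.

Claims move the reserve downwards, so $\Lambda\gamma((y,\infty))\le\lambda\bar\gamma_1((y,\infty))$. Therefore
\[
\tilde R(y):=R(y)-\one_{y\ge0}\big(q\bar\gamma_1((y,\infty))-\one_{y<x}\big)\ge0 .
\]
Integrating \eqref{flux} over $\R$ shows that $\int y\,d\gamma_1<\infty$ and that
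\begin{equation}\label{Jid}
J(\gamma)=x+\int(p-qy)\,d\gamma_1-\int\tilde R\,dy-(k-1)\norm{\gamma_3}.
\end{equation}

Let $(\gamma^n)$ be a maximising sequence. By [B] and \eqref{Jid}, the quantities $\int y\,d\gamma_1^n$ and $\norm{\gamma_3^n}$ are bounded, and so is $\norm{\gamma_2^n}$. Pass to a subsequence along which $\gamma_1^n$ converges weakly and $\gamma_2^n,\gamma_3^n$ converge vaguely. Then $\Lambda\gamma^n$ converges weakly. Since $\gamma_0^n\le\Lambda\gamma^n$, we may assume that $\gamma_0^n$ converges weakly as well.

The fluxes converge boundedly and a.e. So the limit $\gamma$ satisfies \eqref{flux}, the inequality $\gamma_0\le\Lambda\gamma$ and the constraints. The only defect is that $\gamma_0$ may now charge $0$. Identity \eqref{Jid} still holds. Since $p-qy$ is continuous and bounded above, Fatou's lemma gives $J(\gamma)\ge\limsup_nJ(\gamma^n)$.

Let $\hat\gamma\in\Theta(0)$ be the occupation measure of resting at $0$ under a fixed treaty, without injections. Then
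\[
\gamma+\gamma_0\{0\}\big(\hat\gamma-(\delta_0,0,0,0)\big)\in\Theta(x).
\]
This point has the same injections as $\gamma$, at least as many dividends, and no more bankruptcy mass. It is a maximiser. \qed

\subsection{Proof of Proposition \ref{PrGap}}

Let $B(T)=2\int_0^{T\wedge1}e^{2t}(1-t)\,dt$. On $[0,1]$ this function is strictly increasing and equals $e^{2T}(\frac32-T)-\frac32$. Let $T_0\in(0,\frac12)$ solve $B(T_0)=\frac12$, and put
\[
x=1-T_0,\qquad\omega=e^{-2T_0},\qquad K=\tfrac12-\tfrac\omega8 .
\]
Then $2\omega=x+\frac12$. For a strategy, write $\psi=\E e^{-\sigma}$ and $G=J+5(1-\psi)$. Let $v(z)$ be the supremum of $G$ over non-randomised strategies from $z\ge0$. Since $v(z)\le z+6$, the number $\Delta:=\sup_{z\ge0}(v(z)-3-2z)^+$ is finite.

\emph{An upper bound.} Before the first claim, a non-randomised strategy from $z$ follows a deterministic path $\xi$ with $\xi_t-t$ non-increasing. Put
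\[
T=\inf\{t:\xi_t\ge1\}\ge(1-z)^+,\qquad s=2\int_0^\infty e^{-2t}\one_{\xi_t\ge1}\,dt\le e^{-2T}.
\]
The first claim causes bankruptcy exactly when $\xi<1$. Conditioning on it and integrating by parts, we get
\[
G\le z+\int_0^\infty e^{-2t}\Big(6-2\xi_t+\one_{\xi_t\ge1}\big(3+2(\xi_t-1)+\Delta\big)\Big)dt .
\]
The expression in the large brackets equals $7+\Delta$ when $\xi_t\ge1$. For $t<T$ we have $\xi_t\ge(1-T+t)^+$. Hence
\begin{equation}\label{Gbound}
G\le z+3+\tfrac12(1+\Delta)s-e^{-2T}B(T).
\end{equation}
If $z\le x$, then $B(T)\ge\frac12$ and $G\le z+3+\Delta/2$. If $z>x>\frac12$, then $G\le2z+3+\Delta/2$. So $\Delta\le\Delta/2$, that is, $\Delta=0$, and $v(x)\le x+3$. By conditioning, this bound also holds for randomised strategies. Every feasible strategy from $x$ therefore satisfies
\[
J=G-5+5\psi\le J^*:=x-2+5K .
\]

\emph{A fair coin attains it.} The first strategy pays $x$ and rests at $0$. It has $J=x+\frac12$ and $\psi=\frac12$. The second rises to $1$, rests there, and rests at $0$ after surviving a claim. It has $J=\frac34\omega$ and $\psi=\frac12-\frac\omega4$, so it is feasible. Both have $G=x+3$. Their fair mixture has $\psi=K$ and $J=J^*$. It follows that the dual value $\inf_{P\ge0}\sup\,(J-P(\psi-K))$ equals $J^*$, with $P=5$ optimal.

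\emph{Non-randomised strategies stay below it.} Suppose $J\to J^*$ along a feasible non-randomised sequence. Then $G\to x+3$ and $\psi\to K$. Bankruptcy occurs at the first claim, or no earlier than the second, so
\[
\tfrac12(1-s)\le\psi\le\tfrac12-\tfrac s4 .
\]
Thus $s\ge\omega/4$ and $\limsup s\le\omega/2$. On the other hand, \eqref{Gbound} gives
\[
x+3-G\ge e^{-2T}\big(B(T)-\tfrac12\big)+\tfrac12\big(e^{-2T}-s\big).
\]
Both terms on the right are non-negative, and $e^{-2T}\ge s\ge\omega/4$. So $T\to T_0$ and $s\to\omega$, a contradiction. \qed

\end{document}
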